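# Locally Private Online Distribution Learning via Optimal Design and Bayes' Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online estimation of conditional distributions from locally private labels, for a class of $K$ hypotheses and a label set of arbitrary size. Sima, Wu, Milenkovic and Szpankowski (2024) proved that the worst-case cumulative KL-risk over $T$ rounds is $\tilde\Theta(\frac1\epsilon\sqrt{KT})$. We give short, self-contained proofs of both bounds. For the upper bound, each user answers one random yes/no question by randomized response, and the learner applies Bayes' rule. The risk is $O(\frac1\epsilon\sqrt{KT\log^3K})$, which improves on $O(\frac1\epsilon\sqrt{KT\log^5(KT)})$, and there is no parameter to tune. The lower bound extends to sequentially interactive mechanisms. The same argument settles the question of Sima et al. on the averaged total variation risk.

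## 1 Introduction

In online conditional distribution learning, Nature fixes a function $f$ in a known class $\mathcal F$ of maps from features to distributions on a label set $\mathcal Y$. In round $t$ the learner sees a feature $\mathbf x_t$, announces a distribution $\hat p_t$, and then observes a label drawn from $f(\mathbf x_t)$. Its KL-risk is the expectation of $\sum_{t\le T}\mathsf{KL}(f(\mathbf x_t),\hat p_t)$. When $|\mathcal F|=K$, the Bayes mixture has risk at most $\log K$ (Barron, 1987; Cesa-Bianchi and Lugosi, 2006).

Sima et al. (2024) studied the version in which each label belongs to a user, who releases it only through an $(\epsilon,0)$-locally private channel. They showed that the risk then rises to $\tilde\Theta(\frac1\epsilon\sqrt{KT})$. This paper shows that the Bayes mixture still attains this rate if the channel is well chosen, and that this leads to a much shorter proof.

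### 1.1 Results and Techniques

We state the results here for $K\ge2$ and $\epsilon\le1$. Theorems 3 and 4 give explicit constants for every $\epsilon>0$ and every $T$.

**Theorem 1 (Lower Bound).** *For $T\ge K/\epsilon^2$, some class of size $K$ with $|\mathcal Y|\le K$ forces KL-risk $\Omega(\frac1\epsilon\sqrt{KT})$ on every $(\epsilon,0)$-locally private scheme and every learner.*

The proof keeps the plan of Sima et al.: Hadamard perturbations, Parseval's identity and a two-point comparison. We change the hard class so that all hypotheses put most of their mass on one common label. The channel's output law on that label serves as a reference measure, which reduces the information bound to one variance estimate.

**Theorem 2 (Upper Bound).** *For every class of size $K$, on a label set of any size, some non-interactive $(\epsilon,0)$-locally private scheme and learner have KL-risk $O(\frac1\epsilon\sqrt{KT\log^3K})$ against adversarial features.*

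The original proof splits and smooths the labels to bound the log-likelihoods, releases one of these with Laplace noise, and runs a variant of EXP3. It then conditions on the noise being small, handles the failure event, and transfers the bound back to the original labels. Our proof uses none of these steps. It rests on three observations.

1. In each round the candidate distributions span a space of dimension at most $K$. Maximizing a determinant gives a private channel $Q$ with $\mathsf{KL}(Qp,Qq)\gtrsim\frac{\epsilon^2}{K}|p-q|_{\mathsf{TV}}^2$ for all distributions $p,q$ in that space.
2. Bayes' rule, applied to the private messages, keeps the expected sum of these divergences below $\log K$.
3. The reciprocal of the posterior weight of the truth has mean $K$. This converts total variation back to KL at the cost of a factor $1+\log K$, with no smoothing.

### 1.2 Related Work

The closest work is Sima et al. (2024), which builds on the noisy log-likelihood method of Gopi et al. (2020) for batch hypothesis selection. The batch problem was developed further by Pour et al. (2024) and Kamath et al. (2025), and Ravi (2026) studies optimal channels for a single report. For bounded label sets, Wu et al. (2023) used randomized response on the label itself. We share their plan of learning the law of the noisy messages and passing back through the channel.

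Our tools are classical. Lemma 1 and its proof come from the theorem of Kiefer and Wolfowitz (1960) on optimal designs, a form of John's (1948) ellipsoid theorem. Such designs drive exploration in linear bandits (Bubeck et al., 2012), and related geometry is used for private linear queries (Nikolov et al., 2013; Edmonds et al., 2020). Randomized response is due to Warner (1965), and Acharya et al. (2019) apply it to membership in a random set. Lemma 4 is a crude reverse Pinsker inequality; see Sason (2015) and Binette (2018) for sharper ones. In the lower bound, the use of Parseval's identity goes back to Ullman (2018), and comparing all alternatives with one central hypothesis is standard for bandits (Auer et al., 2002).

**Summary of contributions.** (i) We prove the upper bound by combining a design-based channel with the unmodified Bayes mixture, which also removes all factors of $\log T$. (ii) We shorten the lower bound and extend it to interactive schemes. (iii) We obtain the averaged TV-risk $\tilde O(\frac1\epsilon\sqrt{K/T})$ asked for in Remark 1 of Sima et al.

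## 2 Problem Setup and Preliminaries

As in Sima et al., $\mathcal Y$ is a finite set of unrestricted size $M$, and $\mathcal D(\mathcal Y)\subset\mathbb R^{\mathcal Y}$ is the set of distributions on it. A *channel* $Q$ assigns to each label $y$ a probability measure $Q_y$ on some message space. For $p\in\mathcal D(\mathcal Y)$ we write $Qp=\sum_yp[y]Q_y$.

**Definition 1.** A channel is *$\epsilon$-private*, or $(\epsilon,0)$-locally differentially private, if $Q_y(E)\le e^\epsilon Q_{y'}(E)$ for all labels $y,y'$ and all events $E$.

Logarithms are natural, and $|p-q|_{\mathsf{TV}}=\sum_y(p[y]-q[y])_+=\frac12\|p-q\|_1$. From information theory we use only the chain rule for KL, Pinsker's inequality $\mathsf{KL}(p,q)\ge2|p-q|_{\mathsf{TV}}^2$, and the bounds

$$
\int(\sqrt p-\sqrt q)^2\;\le\;\mathsf{KL}(p,q)\;\le\;\int\frac{(p-q)^2}{q}\tag{1}
$$

for densities with respect to any common measure (Polyanskiy and Wu, 2025). We set

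$$
\kappa=e^\epsilon+e^{-\epsilon}-2=\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad \theta=\frac{e^\epsilon-1}{e^\epsilon+1}.
$$

Then $1/\theta\le1+2/\epsilon$ for all $\epsilon>0$, and $\kappa\le2\epsilon^2$ for $\epsilon\le1$.

### 2.1 Problem Formulation

Let $\mathcal F=\{f_1,\dots,f_K\}$, with $K\ge2$, consist of maps $\mathcal X\to\mathcal D(\mathcal Y)$. Nature fixes $f\in\mathcal F$, and round $t\in[T]$ runs as follows.

1. Nature reveals $\mathbf x_t$.
2. The learner computes $\hat p_t\in\mathcal D(\mathcal Y)$ from the features and messages seen so far.
3. A user draws $Y_t\sim f(\mathbf x_t)$ and passes it through an $\epsilon$-private channel $Q^t$, using fresh private coins. The learner receives the output $\tilde Y_t$.

The scheme is *non-interactive* if $Q^t$ is determined by $\mathcal F$, $t$ and $\mathbf x_t$, as in the mechanisms of Sima et al. It is *sequentially interactive* if $Q^t$ may also depend on earlier messages. The *KL-risk* and the *averaged TV-risk* are the suprema, over $f$ and the features, of

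$$
\mathbb E\sum_{t=1}^T\mathsf{KL}(f(\mathbf x_t),\hat p_t)\qquad\text{and}\qquad\frac1T\,\mathbb E\sum_{t=1}^T|f(\mathbf x_t)-\hat p_t|_{\mathsf{TV}}.
$$

Our upper bounds allow Nature to choose $\mathbf x_t$ after seeing the past. Our lower bounds hold for any fixed feature sequence.

## 3 An $\Omega(\sqrt{KT})$ Lower Bound via a Heavy Label

**Theorem 3.** *For all $K\ge2$, $T\ge1$ and $\epsilon>0$, there is a class of size $K$ with $|\mathcal Y|\le K$ on which every sequentially interactive $\epsilon$-private scheme and every learner have KL-risk at least*

$$
\frac1{32}\min\left\{T,\sqrt{\frac{KT}{2\kappa}}\right\}.
$$

*Proof.* Let $N=2^n$ be the largest power of two with $N\le K-1$, so that $N\ge K/2$. Put

$$
G=\{0,1\}^n,\qquad \mathcal Y=G\cup\{\bot\},\qquad a=\tfrac12\min\{1,\sqrt{N/(\kappa T)}\}.
$$

Define distributions $q$ and $q_k$, for $k\in G$, by

$$
q[y]=\frac aN,\qquad q_k[y]=\frac aN\left(1-(-1)^{k\cdot y}\right)\qquad(y\in G).
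$$

The remaining mass, which is at least $1-a\ge\frac12$, goes on $\bot$. The class consists of these $N+1$ constant functions, padded arbitrarily to size $K$.

*Some $q_k$ is hard to tell from $q$.* Let $Q$ be any $\epsilon$-private channel, and write $\mathbb E_\bot$ for expectation under $Q_\bot$. The density $r_y=dQ_y/dQ_\bot$ has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. Expanding $\mathbb E_\bot[(e^\epsilon-r_y)(r_y-e^{-\epsilon})]\ge0$, as in Bhatia and Davis (2000), gives $\mathbb E_\bot(r_y-1)^2\le\kappa$.

For any $p$, the density of $Qp$ with respect to $Q_\bot$ is $1+\sum_{y\in G}p[y](r_y-1)$, and it is at least $p[\bot]$. Hence (1) and Parseval's identity give

$$
\begin{aligned}
\sum_{k\in G}\mathsf{KL}(Qq,Qq_k)&\le2\,\mathbb E_\bot\sum_{k\in G}\Big(\frac aN\sum_{y\in G}(-1)^{k\cdot y}(r_y-1)\Big)^2\\
&=\frac{2a^2}{N}\sum_{y\in G}\mathbb E_\bot(r_y-1)^2\;\le\;2a^2\kappa .
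\end{aligned}
$$

Let $P$ and $P_k$ be the laws of $(\tilde Y_1,\dots,\tilde Y_T)$ under $q$ and $q_k$. By the chain rule,

$$
\sum_k\mathsf{KL}(P,P_k)=\sum_{t=1}^T\mathbb E_P\sum_k\mathsf{KL}(Q^tq,Q^tq_k)\le2a^2\kappa T\le\frac N2 .
$$

So some $k$ has $\mathsf{KL}(P,P_k)\le\frac12$. By Pinsker's inequality, the measure $\min(P,P_k)$ has mass $1-|P-P_k|_{\mathsf{TV}}\ge\frac12$.

*No prediction is close to both.* The distribution $q_k$ vanishes on at least half of $G$. By (1), every $\hat p$ therefore satisfies

$$
\mathsf{KL}(q,\hat p)+\mathsf{KL}(q_k,\hat p)\ge\|\sqrt q-\sqrt{\hat p}\|_2^2+\|\sqrt{q_k}-\sqrt{\hat p}\|_2^2\ge\tfrac12\|\sqrt q-\sqrt{q_k}\|_2^2\ge\frac a4.\tag{2}
$$

Sum (2) over the predictions $\hat p_1,\dots,\hat p_T$ and integrate against $\min(P,P_k)$. The risks under $q$ and $q_k$ add up to at least $aT/8$, so one of them is at least $aT/16$. ∎

Theorem 1 follows, and so does the precise form in Theorem 3 of Sima et al. That statement uses $\kappa'=\min\{(e^\epsilon-1)^2,1\}e^\epsilon\ge\kappa$ and assumes $T\ge K/(9\kappa')$. In that range $T\ge\frac13\sqrt{KT/\kappa'}$, so our bound is at least $\frac1{96}\sqrt{KT/\kappa'}$.

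## 4 Pure-DP via Bayes' Rule

### 4.1 The optimal design

A sign vector $s\in\{\pm1\}^{\mathcal Y}$ is a yes/no question about the label. The best question for separating $p$ from $q$ achieves $\langle s,p-q\rangle=\|p-q\|_1$. The next lemma provides one random question that serves a whole subspace.

**Lemma 1.** *For every subspace $V\subseteq\mathbb R^{\mathcal Y}$ of dimension $d\ge1$, there is a distribution $\mu$ on $\{\pm1\}^{\mathcal Y}$ such that*

$$
\|v\|_1^2\le d\;\mathbb E_{S\sim\mu}\langle S,v\rangle^2\qquad\text{for all }v\in V.
$$

*Proof.* Let the columns of $U$ be a basis of $V$, and put $u_s=U^\top s\in\mathbb R^d$. Choose $\mu$ to maximize the determinant of $A=\mathbb E_{S\sim\mu}[u_Su_S^\top]$. The uniform distribution gives the positive definite matrix $U^\top U$, so the maximizing $A$ is positive definite too. Moving mass towards a point $s$ cannot increase the determinant, so

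$$
0\ge\frac{\mathrm d}{\mathrm d\lambda}\log\det\big((1-\lambda)A+\lambda u_su_s^\top\big)\Big|_{\lambda=0}=u_s^\top A^{-1}u_s-d .
$$

Given $v=Uc$, pick $s$ with $\langle s,v\rangle=\|v\|_1$. By Cauchy–Schwarz,

$$
\|v\|_1^2=(u_s^\top c)^2\le(u_s^\top A^{-1}u_s)(c^\top Ac)\le d\;\mathbb E_{S\sim\mu}\langle S,v\rangle^2.\qquad∎
$$

### 4.2 The scheme

**Privatization.** Let $V_t$ be the span of $f_1(\mathbf x_t),\dots,f_K(\mathbf x_t)$, and let $\mu_t$ be given by Lemma 1 for $V_t$. The user draws $S_t\sim\mu_t$ independently of $Y_t$. The user then sets $B_t=S_t[Y_t]$ with probability $\frac{1+\theta}2$ and $B_t=-S_t[Y_t]$ otherwise, and sends $\tilde Y_t=(S_t,B_t)$. This is a non-interactive channel with finite message space $\operatorname{supp}\mu_t\times\{\pm1\}$, on which

$$
(Q^tp)(s,b)=\mu_t(s)\,\frac{1+\theta b\langle s,p\rangle}2>0 .\tag{3}
$$

**Lemma 2.** *The channel $Q^t$ is $\epsilon$-private, and all distributions $p,q\in V_t$ satisfy*

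$$
\mathsf{KL}(Q^tp,Q^tq)\ge\frac{2\theta^2}K\,|p-q|_{\mathsf{TV}}^2 .
$$

*Proof.* By (3), changing the label changes the probability of a message by a factor of at most $\frac{1+\theta}{1-\theta}=e^\epsilon$.

The question $S_t$ has the same law under $p$ and $q$. Given $S_t=s$, the two laws of $B_t$ are at total variation distance $\frac\theta2|\langle s,p-q\rangle|$. Pinsker's inequality for each $s$, followed by Lemma 1 with $d\le K$, gives

$$
\mathsf{KL}(Q^tp,Q^tq)\ge\frac{\theta^2}2\,\mathbb E\langle S_t,p-q\rangle^2\ge\frac{\theta^2}{2K}\|p-q\|_1^2.\qquad∎
$$

**Learning.** The learner predicts the posterior mean under the uniform prior.

> **Algorithm 1 (Bayes mixture on private messages).** Set $w^1_j=1/K$ for $j\in[K]$. For $t=1,2,\dots$:
>
> 1. Receive $\mathbf x_t$ and predict $\hat p_t=\sum_jw_j^tf_j(\mathbf x_t)$.
> 2. Receive $(S_t,B_t)$ and set
> $$w_j^{t+1}=w_j^t\,\frac{1+\theta B_t\langle S_t,f_j(\mathbf x_t)\rangle}{1+\theta B_t\langle S_t,\hat p_t\rangle}.$$

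The weights stay positive and sum to one. Let $f_{j^*}$ be the true function, and write $p_t=f_{j^*}(\mathbf x_t)$ and $R_t=1/w^t_{j^*}$. Then $R_1=K$, $R_t\ge1$, and $p_t\le R_t\hat p_t$ pointwise.

**Lemma 3.** *We have $\mathbb ER_t=K$ for every $t$, and*

$$
\sum_{t=1}^T\mathbb E|p_t-\hat p_t|_{\mathsf{TV}}^2\le\frac{K\log K}{2\theta^2}.
$$

*Proof.* Let $\mathbb E_t$ denote expectation given $\mathbf x_t$ and all earlier rounds. Under this conditioning $\tilde Y_t$ has law $Q^tp_t$. By (3) and the update rule,

$$
\frac{R_{t+1}}{R_t}=\frac{(Q^t\hat p_t)(\tilde Y_t)}{(Q^tp_t)(\tilde Y_t)} .
$$

The two laws have the same support, so

$$
\mathbb E_tR_{t+1}=R_t\qquad\text{and}\qquad\mathbb E_t\log\frac{R_t}{R_{t+1}}=\mathsf{KL}(Q^tp_t,Q^t\hat p_t).
$$

The first identity gives $\mathbb ER_t=K$. The second telescopes to

$$
\sum_{t=1}^T\mathbb E\,\mathsf{KL}(Q^tp_t,Q^t\hat p_t)=\log K-\mathbb E\log R_{T+1}\le\log K .
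$$

Since $p_t,\hat p_t\in V_t$, Lemma 2 completes the proof. ∎

It remains to pass from total variation to KL.

**Lemma 4.** *If distributions $p,q$ satisfy $p\le Rq$ pointwise, then $\mathsf{KL}(p,q)\le(1+\log R)\,|p-q|_{\mathsf{TV}}$.*

*Proof.* Labels with $p[y]\le q[y]$ contribute at most zero to $\mathsf{KL}(p,q)$. At every other label,

$$
p\log\frac pq=(p-q)\log\frac pq+q\log\frac pq\le(p-q)\log R+(p-q).\qquad∎
$$

**Theorem 4.** *For every class of size $K$ and every $\epsilon>0$, the scheme above is $\epsilon$-private, and for every $T$ Algorithm 1 has KL-risk at most*

$$
\frac{1+\log K}{\theta}\sqrt{\frac{KT\log K}2}\;\le\;\Big(1+\frac2\epsilon\Big)(1+\log K)\sqrt{\frac{KT\log K}2}.
$$

*Proof.* Privacy is part of Lemma 2. The function $(1+\log x)^2$ has second derivative $-2x^{-2}\log x$, so it is concave on $[1,\infty)$. Since $\mathbb ER_t=K$, Jensen's inequality gives $\mathbb E(1+\log R_t)^2\le(1+\log K)^2$. By Lemma 4, Cauchy–Schwarz and Lemma 3,

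$$
\begin{aligned}
\mathbb E\sum_t\mathsf{KL}(p_t,\hat p_t)&\le\Big(\sum_t\mathbb E(1+\log R_t)^2\Big)^{1/2}\Big(\sum_t\mathbb E|p_t-\hat p_t|_{\mathsf{TV}}^2\Big)^{1/2}\\
&\le(1+\log K)\sqrt T\,\sqrt{\frac{K\log K}{2\theta^2}}.\qquad∎
\end{aligned}
$$

This proves Theorem 2. For every $\epsilon>0$ it also implies the precise bound in Theorem 5 of Sima et al., namely

$$
O\Big(\sqrt{KT\log K}\,\big(\log(KT)+\epsilon^{-1}\log^2(KT)\big)\Big).
$$

## 5 Nearly Tight Bounds on the Averaged TV-risk

Sima et al. bound the averaged TV-risk by $\tilde O\big((K/(\epsilon^2T))^{1/4}\big)$ and ask whether the exponent can be raised to $1/2$. The proofs above show that it can, and that $1/2$ is best possible.

**Theorem 5.** *For every class of size $K$, the scheme of Section 4 has averaged TV-risk at most*

$$
\frac1\theta\sqrt{\frac{K\log K}{2T}}.
$$

*On the class of Theorem 3, every sequentially interactive $\epsilon$-private scheme and every learner have averaged TV-risk at least $\frac1{16}\min\{1,\sqrt{K/(2\kappa T)}\}$.*

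*Proof.* The upper bound follows from Lemma 3 by Cauchy–Schwarz. For the lower bound, replace (2) by

$$
|q-\hat p|_{\mathsf{TV}}+|q_k-\hat p|_{\mathsf{TV}}\ge|q-q_k|_{\mathsf{TV}}\ge a/2 .
$$

The same integration shows that one of the two averaged risks is at least $a/8$. ∎

Finally, consider the batch problem, where the labels are i.i.d. from one of $K$ known distributions, say $p^*$. Take $T\ge200K\log K/(\theta^2\alpha^2)$ and put $\bar p=\frac1T\sum_t\hat p_t$. Theorem 5 and convexity give $\mathbb E|p^*-\bar p|_{\mathsf{TV}}\le\alpha/20$. By Markov's inequality and the triangle inequality, the hypothesis nearest to $\bar p$ is at distance less than $\alpha$ from $p^*$ with probability at least $9/10$.

For $\epsilon<1$ this non-interactive procedure uses $O(K\log K/(\epsilon^2\alpha^2))$ samples. That matches the non-interactive lower bound of Gopi et al. (2020, Theorem 3.3). Their upper bound for this problem, stated with high probability, is $O(K\log^3K/(\epsilon^2\alpha^4))$.

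**Remark 1.** For $\epsilon\le1$ and $T\ge K/\epsilon^2$, our bounds on the KL-risk differ by a factor $O(\log^{3/2}K)$, and we do not know the correct power of $\log K$. The theorems concern risk only. The mechanism of Sima et al. is explicit, whereas $\mu_t$ solves an optimization problem over distributions on $2^M$ sign vectors, and we make no claim about the cost of computing it.
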